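\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathcal R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\begin{document}

\title{Complete stabilizability, least gain and exact null controllability: a square root law for neutral type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a distributed delay feedback must be in order to give a linear neutral type system the decay rate $\omega$. The gain is measured by the $L_2$-norm of the feedback kernels. For $n$ equations, $m$ orthonormal input directions and any fixed length of memory, the gain is at least $(1-o(1))\sqrt{(2n-m)\omega}$. The order $\sqrt\omega$ is attained with a sufficiently long fixed memory if and only if the system is exactly null controllable from $H^1$ initial functions. Otherwise the least gain is not even $O(\omega/\ln\omega)$. For null controllable systems without a discrete neutral term, the constant $2n-m$ is attained as well. For exactly controllable systems with one input and memory equal to the delay, we find the exact constant, and we show that the asymptotically optimal kernels converge, after rescaling, to a Bessel profile.
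\end{abstract}
\textbf{Keywords:} Complete stabilizability, feedback gain, exact null controllability, neutral type system.

\section{Introduction}
We deal with the neutral type system
\begin{equation}\label{sys}
\dot z(t)=A_{-1}\dot z(t-1)+\int_{-1}^0\left[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\right]\dd\theta+Bu(t),
\end{equation}
where $z(t)\in\Rset^n$, $u(t)\in\Rset^m$, and with feedback laws of memory $h\ge1$:
\begin{equation}\label{fb}
u(t)=F_{-1}\dot z(t-1)+\int_{-h}^0\left[F_2(\theta)\dot z(t+\theta)+F_3(\theta)z(t+\theta)\right]\dd\theta .
\end{equation}
All kernels are real and square integrable. Let $\Delta(\lambda)$ be the characteristic matrix of (\ref{sys}). Rabah, Sklyar and Barkhayev \cite{RSB} proved that laws (\ref{fb}) with $h=1$ can produce every decay rate (complete stabilizability) if and only if
\begin{equation}\label{ranks}
\rank\begin{pmatrix}\Delta(\lambda)&B\end{pmatrix}=n\quad(\lambda\in\Cset),\qquad
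\rank\begin{pmatrix}\mu I-A_{-1}&B\end{pmatrix}=n\quad(\mu\ne0).
\end{equation}

This criterion gives no information on the size of the feedback, which is the subject of the present paper. We define the \emph{gain} of (\ref{fb}) by
$$
\|F\|^2=|F_{-1}|^2+\int_{-h}^0\left(|F_2(\theta)|^2+|F_3(\theta)|^2\right)\dd\theta,
$$
where $|\cdot|$ is the Euclidean (Frobenius) norm. When minimized over the kernels which represent a given law, the integral is the squared Hilbert--Schmidt norm of the distributed part of (\ref{fb}) on $H^1(-h,0;\Rset^n)$. We assume throughout that $m\ge1$ and $B^*B=I$. For a general matrix $B$ of rank $m$, this amounts to measuring $BF$ instead of $F$.

Let $g_h(\omega)$ be the least gain which gives the decay rate $\omega$. We prove the following statements, in which $h$ is fixed and $\omega\to\infty$.
\begin{enumerate}
\item For every system and every $h$, $\liminf g_h(\omega)^2/\omega\ge 2n-m$ (Theorem~\ref{th:lower}).
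\item If the system is exactly null controllable from $H^1$ initial functions, then $g_h(\omega)=O(\sqrt\omega)$ for all large $h$. If moreover $(I-BB^*)A_{-1}$ is nilpotent, for instance if $A_{-1}=0$, then for all large $h$
$$
g_h(\omega)\sim\sqrt{(2n-m)\,\omega}.
$$
If the system is not null controllable in this sense, then there is no $h$ for which $g_h(\omega)=O(\omega/\ln\omega)$ (Theorem~\ref{th:main}).
\item If $m=1$ and the system is exactly controllable, the memory $h=1$ is enough. We find $\lim g_1(\omega)^2/\omega$ without the nilpotency assumption, and the limiting shape of the optimal kernels (Theorem~\ref{th:single}).
\end{enumerate}
For comparison, a memoryless feedback for the ordinary system $\dot z=A_0z+Bu$ needs a gain of order at least $\omega^{n/m}$. If this system is controllable, memory lowers the exponent to $1/2$ in every dimension (Example~1).

\medskip

The relation between (\ref{ranks}) and exact null controllability has been studied by several authors. Their equivalence was conjectured in \cite{RSB}. It is known for classes of retarded systems \cite{Colonius,OP,BRS} and of neutral type systems with discrete delays \cite{MM,KP}. It fails for general $L_2$ kernels (Example~3), and Theorem~\ref{th:main} shows that the growth of the gain distinguishes the two properties. Exact controllability of (\ref{sys}) is characterized in \cite{RS}. For spectrum assignment by distributed delays see \cite{MO,SRS}, and for prescribed decay rates in scalar neutral equations see \cite{TBT}. In the abstract setting, complete stabilizability is described by observability inequalities in \cite{TWX,LWXY}. The idea of deducing null controllability from a bound on rapidly stabilizing feedbacks was used for the heat equation, with a different method, in \cite{CN,Xiang}. We know of no earlier result on the growth of the least gain for delay systems.

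\medskip

Section~\ref{prel} contains the definitions and the tools from function theory. The lower bound is proved in Section~\ref{lower}. Section~\ref{null} relates the gain to exact null controllability, and Section~\ref{single} treats exactly controllable systems with one input. Three examples are given in Section~\ref{examples}.

\section{Preliminary results}\label{prel}
\subsection{Notation and definitions}
We put $\lambda_-=\max(0,-\real\lambda)$. For a function on $(0,\infty)$ we write $\hat\phi(\lambda)=\int_0^\infty\e^{-\lambda t}\phi(t)\dd t$. For the kernels $A_j,F_j$, which are given on the negative half-line, we write $\hat F_j(\lambda)=\int\e^{\lambda\theta}F_j(\theta)\dd\theta$. The $L_2$-norm is $\|\cdot\|$. The positive constants $c,C$ may change from line to line. They may depend on the system and on $h$, but not on $\omega$. Standard facts on Hardy spaces and harmonic functions can be found in \cite{Koosis}.

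The characteristic matrices of the open and closed loop are
\begin{align*}
\Delta(\lambda)&=\lambda I-\lambda\e^{-\lambda}A_{-1}-\lambda\hat A_2(\lambda)-\hat A_3(\lambda),\\
\Delta_F(\lambda)&=\Delta(\lambda)-B\big(\lambda\e^{-\lambda}F_{-1}+\lambda\hat F_2(\lambda)+\hat F_3(\lambda)\big),
\end{align*}
and we put $D_F=\det\Delta_F$. After an orthogonal change of coordinates we have $B=\binom{0}{I_m}$. Let $k=n-m$, and let $R(\lambda)$ consist of the first $k$ rows of $\Delta(\lambda)$. These are also the first $k$ rows of $\Delta_F(\lambda)$. Since only $m$ rows depend on $F$,
\begin{equation}\label{crude}
|D_F(\lambda)|\le C(1+\|F\|)^m(1+|\lambda|)^n\e^{nh\lambda_-}.
\end{equation}

\begin{definition}
The feedback (\ref{fb}) has rate $\omega$ if $D_F$ has no zero in $\real\lambda>-\omega$. The least gain $g_h(\omega)\in[0,\infty]$ is the infimum of $\|F\|$ over the feedbacks of memory $h$ and rate $\omega$.
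\end{definition}
The growth of the closed loop is determined by its spectrum \cite{HVL,RSB}. So rate $\omega$ means exponential decay with every exponent less than $\omega$, and (\ref{ranks}) says that $g_1(\omega)<\infty$ for all $\omega$.

\begin{definition}\label{def:null}
System (\ref{sys}) is exactly null controllable if there is $T>1$ such that, for every initial function in $H^1(-1,0;\Rset^n)$, some $u\in L_2(0,T;\Rset^m)$ gives $z=0$ on $[T-1,T]$.
\end{definition}
In the terminology of \cite{BRS}, this is null controllability from the domain of the generator. The definition in \cite{RSB} allows all initial states in $\Rset^n\times L_2$. That requirement is stronger, and it cannot hold when $\det A_{-1}\ne0$, see \cite{BRS}. We always use Definition~\ref{def:null}.

\subsection{A ring of transfer functions}
Let $\M$ be the ring of functions which are holomorphic in $\Cset\setminus\{0\}$, are real on the real axis, have at most a pole at $0$, and satisfy, for some $\tau\ge0$,
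$$
|f(\lambda)|\le C\e^{\tau\lambda_-},\qquad|\lambda|\ge1 .
$$
We then say that $f$ has type at most $\tau$. Let $\R_0$ be the ideal of those $f\in\M$ for which
$$
\|f\|_*^2=\frac1{2\pi}\int_{|\xi|\ge1}|f(\ii\xi)|^2\dd\xi<\infty .
$$
By the Paley--Wiener theorem, the elements of $\R_0$ of type at most $\tau$ are the finite sums $\hat\phi+\sum_{j\ge1}c_j\lambda^{-j}$ with real $\phi\in L_2(0,\tau)$ and real $c_j$. Any finite number of Laurent coefficients at $0$ can therefore be prescribed for an element of $\R_0$ of arbitrarily small type. We put $\R=\Rset+\R_0$. For $f\in\R$, the limit of $f$ as $\real\lambda\to+\infty$ is denoted by $f(\infty)$. The same notation is used for matrices.

Suppose that $\Phi$ is an entire $m\times n$ matrix and that $\Phi/\lambda\in\R_0$ has type at most $h$. Then
\begin{equation}\label{recover}
\Phi=\lambda\hat F_2+\hat F_3,\qquad\|F_2\|+\|F_3\|\le\|\Phi/\lambda\|_*+C\max_{|\lambda|\le1}|\Phi(\lambda)|,
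\end{equation}
with kernels supported in $[-h,0]$. To see this, take $F_3=\Phi(0)$ on $[-1,0]$ and $F_3=0$ elsewhere. Then apply Plancherel's theorem, and the maximum principle in the unit disc, to the entire function $(\Phi-\hat F_3)/\lambda$.

A row $f$ over $\R$ is \emph{unimodular} if $fg=1$ for some column $g$ over $\R$. The next lemma is a corona theorem, which we prove by H\"ormander's $\bar\partial$-method \cite{Hormander}.

\begin{lemma}\label{lem:corona}
A row $f$ over $\R$ is unimodular if and only if it does not vanish in $\Cset\setminus\{0\}$ and $|f(\lambda)|\ge c\,\e^{-C\lambda_-}$ for $|\lambda|\ge1$.
\end{lemma}
\begin{proof}
Necessity is clear. Conversely, the estimate gives $f(\infty)\ne0$, and we may suppose $f_1(\infty)=1$. Then $|f_1|\ge1/2$ in a half-plane $\real\lambda\ge x_0$, with $x_0>1$, and $f_1\ne0$ in a small punctured disc around $0$. Let $\chi$ be a smooth function with bounded gradient, supported in the union of this half-plane and this disc, and equal to $1$ near $0$ and for $\real\lambda\ge x_0+1$. With $e_1$ the first basis vector, put
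$$
\phi=\chi\frac{e_1}{f_1}+(1-\chi)\frac{f^*}{|f|^2},\qquad\psi_{ij}=\phi_i\bar\partial\phi_j-\phi_j\bar\partial\phi_i .
$$
Then $f\phi=1$ and $\sum_if_i\psi_{ij}=\bar\partial\phi_j$. The functions $\psi_{ij}$ vanish near $0$ and for $\real\lambda\ge x_0+1$. By Cauchy's estimates, $|\psi_{ij}(\lambda)|\le C\e^{-\tau\real\lambda}$ for some $\tau\ge0$.

The kernel $\e^{-\tau\lambda}(1-\e^{-\lambda})^2/(\pi\lambda^3)$ is a fundamental solution of $\bar\partial$. Let $b_{ij}$ be its convolution with $\psi_{ij}$ over the plane. Since $|\lambda|^{-1}(1+|\lambda|)^{-2}$ is integrable over the plane, the convolution converges, and
$$
\bar\partial b_{ij}=\psi_{ij},\qquad b_{ij}=-b_{ji},\qquad|b_{ij}(\lambda)|\le C\e^{(\tau+2)\lambda_-}.
$$
The functions $g_j=\phi_j-\sum_if_ib_{ij}$ are holomorphic except for a possible pole at $0$, and $fg=1$. Replacing $g(\lambda)$ by $(g(\lambda)+\overline{g(\bar\lambda)})/2$, we obtain $g\in\M$. Finally, $1-f_1\in\R_0$, so $e_1+(1-f_1)g$ is a right inverse of $f$ over $\R$.
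\end{proof}

The following statement is an analogue of Tolokonnikov's lemma for $H^\infty$ (see \cite{Nikolski}). As is usual in stable rank arguments, we reduce it to rows of length two.

\begin{lemma}\label{lem:complete}
Let $k<n$. A $k\times n$ matrix which is right invertible over $\R$ forms the first $k$ rows of a matrix over $\R$ with determinant $1$.
\end{lemma}
\begin{proof}
Let $f$ be a unimodular row of length $\nu\ge2$, scaled so that $|f(\infty)|=1$. We look for linearly independent $\alpha,\beta\in\Rset^\nu$ such that $(f\alpha,f\beta)$ is unimodular. We take them in the ball of radius $1/2$ centred at $f(\infty)^*$. Then $|f\alpha|\ge1/4$ wherever $|f-f(\infty)|\le1/6$. For integers $j\ge1$ put
$$
\Pi_j=\{|\lambda|\ge1/j,\ \real\lambda\ge-j\},\qquad\Omega_j=\{\lambda\in\Pi_j:|f(\lambda)-f(\infty)|>1/6\},
$$
and $\delta=\e^{-Kj}$, where $K$ is large. We write $X\lesssim Y$ for $X\le\e^{Cj}Y$ with $C$ independent of $j$ and $K$. On $\Pi_{2j}$ we have $|f|,|f'|,|f''|,1/|f|\lesssim1$.

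Write $f-f(\infty)=\hat\phi+O(1/\lambda)$ for $|\lambda|\ge1$, with $\phi\in L_2$ of compact support. Outside a fixed disc, the points of $\Omega_j$ satisfy $|\hat\phi|>1/12$, so they lie in a strip $-j\le\real\lambda\le C$. By Plancherel's theorem, the area integral of $|\hat\phi|^2$ over the $1$-neighbourhood of this strip is $\lesssim1$. Since $|\hat\phi|^2$ is subharmonic, a $1$-separated subset of $\Omega_j$ has $\lesssim1$ points. Hence $\Omega_j$ is covered by $\lesssim\delta^{-2}$ discs of radius $\delta$ with centres in $\Omega_j$.

Consider one of these discs, with centre $\lambda_0$. For $K$ large, some component of $f$ satisfies $1/|f_i|\lesssim1$ on the disc. Fix all coordinates of $\alpha$ and $\beta$ except $a=(\alpha_i,\beta_i)\in\Rset^2$. Then
$$
(f\alpha,f\beta)/f_i=a-\gamma(\lambda),\qquad|\gamma'|,|\gamma''|\lesssim1 .
$$
Let $q\in\Cset^2$ be a unit column with $\gamma'(\lambda_0)q=0$. If $|f\alpha|+|f\beta|\le\delta^2$ at some point of the disc, Taylor's formula gives
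$$
|a-\gamma(\lambda_0)|\lesssim\delta,\qquad|(a-\gamma(\lambda_0))q|\lesssim\delta^2 .
$$
One of the vectors $\real q$, $\imag q$ has length at least $1/\sqrt2$. So these inequalities confine $a$ to a set of area $\lesssim\delta^3$.

Summing over the discs and over $j$, we see that the exceptional pairs $(\alpha,\beta)$ have measure at most $\sum_j\e^{(C-K)j}$, which is small for large $K$. Thus there are independent $\alpha,\beta$ with $|f\alpha|+|f\beta|\ge\e^{-2Kj}$ on $\Pi_j$ for all $j$. By Lemma~\ref{lem:corona}, $(f\alpha,f\beta)$ is unimodular.

Complete $\alpha,\beta$ to a basis of $\Rset^\nu$. A unimodular pair is carried to $(1,0)$ by a $2\times2$ matrix of determinant $1$, and the other entries can then be cleared. Hence $fV=(1,0,\dots,0)$ for some matrix $V$ invertible over $\R$.

Apply this to the first row of the given matrix $P$. We get $PV=\left(\begin{smallmatrix}1&0\\ *&P'\end{smallmatrix}\right)$, where $P'$ is right invertible. By induction on $k$, the matrix $P$ has an invertible completion. It remains to divide its last row by its determinant.
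\end{proof}

\subsection{Two technical Lemmas}
The first lemma solves the extremal problem which appears in the limit $\omega\to\infty$. It is based on Carleman's inequality for determinants.

\begin{lemma}\label{lem:trace}
Let $\phi\in L_2(0,\infty;\Rset^{m\times m})$ and $\kappa>0$. Suppose that $G=\det(I-\hat\phi)$ has no zero in $\real s>0$ and that
$$
\limsup_{\sigma\downarrow0}\sigma\ln|G(\sigma)|\le-\kappa .
$$
Then $\|\phi\|^2\ge\kappa$. If equality holds, then $G(s)=\e^{-\kappa/s}$.
\end{lemma}
\begin{proof}
Applying $\ln x\le x-1$ to the squared singular values of $I-X$, we get
\begin{equation}\label{carleman}
\ln|\det(I-X)|\le\tfrac12|X|^2-\real\tr X,
\end{equation}
with equality only if $I-X$ is unitary. Let $P$ be the Poisson integral of $\frac12|\hat\phi(\ii y)|^2$ in the right half-plane. Since $P\ge\frac12|\hat\phi|^2$, the harmonic function
$$
v=P-\real\tr\hat\phi-\ln|G|
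$$
is nonnegative. As $\sigma\to\infty$, we have $\sigma P(\sigma)\to\|\phi\|^2$, and the sum of the last two terms is $O(|\hat\phi(\sigma)|^2)=o(1/\sigma)$. By Herglotz's theorem,
$$
v(s)=\int\real\frac1{s-\ii y}\dd\mu(y),\qquad\mu\ge0,\quad\mu(\Rset)=\|\phi\|^2 .
$$
Moreover $\mu(\{0\})=\lim_{\sigma\downarrow0}\sigma v(\sigma)\ge\kappa$, because $P\ge0$ and $\sigma\hat\phi(\sigma)\to0$. This proves the inequality.

In the case of equality, $v=\kappa\real(1/s)$, and the boundary values of $v$ vanish almost everywhere. By (\ref{carleman}), $I-\hat\phi(\ii y)$ is unitary almost everywhere, so $\frac12|\hat\phi|^2=\real\tr\hat\phi$ on the axis. Then $P=\real\tr\hat\phi$ and $\ln|G|=-\kappa\real(1/s)$. Since $G(+\infty)=1$, we get $G=\e^{-\kappa/s}$.
\end{proof}

The second lemma provides the characteristic functions which will be assigned.

\begin{lemma}\label{lem:scalar}
Let $p\ge1$ be an integer, $\kappa>2p-1$ and $\tau>0$. For all large $\omega$ there is an entire function $d$, without zeros in $\real\lambda\ge-\omega$, such that $r=d/\lambda^p-1$ belongs to $\R_0$, has type at most $\tau$, and satisfies
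\begin{equation}\label{scalar}
\max_{|\lambda|\le1}|d(\lambda)|+\sup_{|\xi|\ge1}|r(\ii\xi)|=o(\sqrt\omega),\qquad\|r\|_*^2=(\kappa+o(1))\,\omega .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\varepsilon\in(0,1)$ with $2p-1<(1-\varepsilon)\kappa$. Put $L=(1-\varepsilon)\ln\omega$ and $\beta=\omega^p\e^{-\kappa L/2}$, so that $\beta=o(\sqrt\omega)$. Define
$$
\psi(s)=\int_0^L\e^{-st}\Big(1-\frac tL\Big)\Big(\kappa+p\,\frac{1-\e^{-2t}}t\Big)\dd t,\qquad H(s)=\Big(1+\frac2s\Big)^p\e^{-\psi(s)} .
$$
The factor of $\e^{-st}$ in the integral decreases from $\kappa+2p$ to $0$. A direct estimate and an integration by parts give, for $x\ge0$,
\begin{equation}\label{psi}
|\psi(s)|\le C\e^{Lx}\min(L,1/|s|),\qquad\real s\ge-x .
\end{equation}

We first prove (\ref{scalar}) for $d_0(\lambda)=\lambda^pH(\lambda/\omega)$ and $r_0(\lambda)=H(\lambda/\omega)-1$. The Laplace transform of $(1-\e^{-2t})/t$ is $\ln(1+2/s)$. Hence
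$$
\real\psi(\ii y)=\pi\kappa K_L(y)+p\,(K_L*l)(y),
$$
where $K_L(y)=\frac L{2\pi}\big(\frac{\sin(Ly/2)}{Ly/2}\big)^2$ is the Fej\'er kernel and $l(y)=\frac12\ln(1+4/y^2)$. Both terms are nonnegative. We consider three ranges.
\begin{itemize}
\item If $|y|\ge1/L$, then $l(y-x)\ge-\ln|y|-\ln(1+L|x|)$. So $(K_L*l)(y)\ge\max(0,-\ln|y|-C)$, and $|H(\ii y)|\le C$.
\item If $L^{-2}\le|y|\le1/L$, then $\pi K_L(y)\ge L/4$, and $|H(\ii y)|\le CL^{2p}\e^{-\kappa L/4}\le C$.
\item If $|s|\le L^{-2}$, then $|\psi(s)-\psi(0)|\le C$. Since $\psi(0)\ge\kappa L/2$, we get $|d_0(\omega s)|\le C\beta$.
\end{itemize}
These bounds give the first estimate in (\ref{scalar}). They also show that the range $1\le|\xi|\le\omega/L^2$ contributes $O(\beta^2+\omega/L^2)=o(\omega)$ to $\|r_0\|_*^2$.

For fixed $y\ne0$, we have $\psi(\ii y)\to\kappa/(\ii y)+p\ln(1+2/(\ii y))$ as $L\to\infty$, and so $H(\ii y)\to\e^{\ii\kappa/y}$. By (\ref{psi}), $|H(\ii y)-1|\le C/|y|$ for $|y|\ge1$. Dominated convergence now gives
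$$
\frac{\|r_0\|_*^2}\omega\longrightarrow\frac1{2\pi}\int_\Rset|\e^{\ii\kappa/y}-1|^2\dd y=\frac1\pi\int_\Rset\frac{1-\cos\kappa x}{x^2}\dd x=\kappa .
$$

It remains to make the type finite. By (\ref{psi}), $|\psi(s)|\le\mu/(1+|s|)$ for $\real s\ge-1-\varepsilon$, where $\mu=CL\omega^{1-\varepsilon^2}=o(\omega)$. Therefore $\e^{-\psi}=1+\hat a$ with $\|\e^{(1+\varepsilon)t}a\|\le C\mu\e^\mu$. Let $a_1$ be equal to $a$ for $t>\tau\omega$ and to $0$ otherwise. For large $\omega$,
$$
\|a_1\|+\sup_{\real s\ge-1}|\hat a_1(s)|\le C\mu\e^{\mu-\varepsilon\tau\omega}\le\e^{-\varepsilon\tau\omega/2}<\e^{-\mu}\le\inf_{\real s\ge-1}|\e^{-\psi(s)}| .
$$
Hence $d(\lambda)=(\lambda+2\omega)^p\,(1+\hat a-\hat a_1)(\lambda/\omega)$ has no zero in $\real\lambda\ge-\omega$, and $r\in\R_0$ has type at most $\tau$. The passage from $d_0$ to $d$ changes the quantities in (\ref{scalar}) by exponentially small amounts.
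\end{proof}

\section{The neutral type system: a lower bound for the gain}\label{lower}
Fix $h\ge1$, and let $F$ be a feedback of memory $h$ and rate $\omega$. We rescale the frequency and the kernel $F_2$, extended by zero, by putting
$$
f_\omega(t)=\frac1\omega F_2\Big(-\frac t\omega\Big),\qquad W(s)=\ln\frac{D_F(\omega s)}{\omega^n(s+2)^n},\qquad w=\real W,\qquad N=\ln\omega .
$$
Thus $\hat f_\omega(s)=\hat F_2(\omega s)$ and $\|f_\omega\|^2=\|F_2\|^2/\omega$. The function $W$ is holomorphic in $\real s>-1$. Since $D_F>0$ on $(-\omega,\infty)$, we can take the branch which is real on the real axis.

\begin{lemma}\label{lem:apriori}
Suppose that $\|F\|^2\le M\omega$, where $1\le M\le\omega$. For $\omega\ge\omega_0$ and $0<\varepsilon<1$,
\begin{align}
&\Delta_F(\omega s)/(\omega s)=I-B\hat f_\omega(s)+O(\omega^{-1/3}),&&\real s\ge N^{-2},\label{ap1}\\
&|W'(s)|\le C_\varepsilon M\omega,&&-1+\varepsilon\le\real s\le2,\label{ap2}\\
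&|W'(s)|\le CMN^2,\quad|w(s)|\le CMN,&&|\real s|\le2/N.\label{ap3}
\end{align}
The constants and $\omega_0$ do not depend on $F$ or $M$.
\end{lemma}
\begin{proof}
For $\real\lambda>0$ we have $|\hat\phi(\lambda)|\le\|\phi\|/\sqrt{2\real\lambda}$. Since $\|F\|\le\omega$, the terms omitted in (\ref{ap1}) are
$$
O\big(\omega\e^{-\omega/N^2}+N\omega^{-1/2}+N^3\omega^{-1/2}\big).
$$
This proves (\ref{ap1}). It follows that
\begin{equation}\label{wup}
w(s)\le n\ln\big(2+|\hat f_\omega(s)|\big)\le n\big(1+|\hat f_\omega(s)|\big),\qquad\real s\ge N^{-2}.
\end{equation}
On the line $\real s=8M$ we have $|\hat f_\omega|\le1/4$, and so $|w|\le C$ by (\ref{ap1}).

We use Harnack's inequality in the following form: if $v\ge0$ is harmonic in $\real s>a$, then $(\sigma-a)v(\sigma+\ii y)$ is nondecreasing in $\sigma$. In both applications we compare with the line $\real s=8M$.

By (\ref{crude}), $w\le C\omega$ in $\real s>-1$. Taking $v=C\omega-w$ and $a=-1$, we get $|w|\le C_\varepsilon M\omega$ for $-1+\varepsilon/2\le\real s\le3$. The gradient estimate for harmonic functions gives (\ref{ap2}).

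Next let $\rho$ be the Poisson integral of $n(1+|\hat f_\omega(\ii y)|)$. Then $0\le\rho(s)\le n(1+\sqrt{2M/\real s})$, and $w\le\rho$ for $\real s\ge N^{-2}$ by (\ref{wup}). Taking $v=\rho-w$ and $a=N^{-2}$, we get $|w|\le CMN$ for $1/N\le\real s\le3$. Hence $|W'|\le CMN^2$ on the line $\real s=2/N$.

Now apply the three lines theorem to $W'$ in the strip $-1/2\le\real s\le2/N$. For $|\real s|\le2/N$ it gives $|W'(s)|\le CMN^2\omega^{8/N}=C\e^8MN^2$. Horizontal integration from the line $\real s=2/N$ completes the proof of (\ref{ap3}).
\end{proof}

\begin{theorem}\label{th:lower}
For every system (\ref{sys}) and every $h\ge1$,
$$
\liminf_{\omega\to\infty}\frac{g_h(\omega)^2}{\omega}\ge2n-m .
$$
More precisely, consider a sequence of feedbacks of memory $h$, rates $\omega\to\infty$ and gains $O(\sqrt\omega)$, such that $f_\omega\to f$ weakly in $L_2$. Then $\|fB\|^2\ge2n-m$, and equality implies
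$$
\det\big(I-\hat f(s)B\big)=\e^{-(2n-m)/s}.
$$
\end{theorem}
\begin{proof}
The first assertion follows from the second by weak compactness, since $\|fB\|\le\|f\|\le\liminf\|f_\omega\|$. Put $\kappa=2n-m$ and $\eta=N^{-2}$. Lemma~\ref{lem:apriori} applies with a fixed $M$. By (\ref{ap1}),
$$
\frac{D_F(\omega s)}{(\omega s)^n}\longrightarrow G(s)=\det\big(I_n-B\hat f(s)\big)=\det\big(I_m-\hat f(s)B\big)
$$
locally uniformly in $\real s>0$. Since $G(+\infty)=1$, Hurwitz's theorem shows that $G$ has no zero there. We shall verify the remaining hypothesis of Lemma~\ref{lem:trace} for $\phi=fB$.

By (\ref{crude}), $|D_F(0)|\le C\omega^{m/2}$, that is, $w(0)\le-\kappa N/2+C$. Then (\ref{ap3}) gives
\begin{equation}\label{dip}
w(\eta)\le-\kappa N/2+C .
\end{equation}
The absence of zeros allows us to turn this bound at one point into an integral bound. Fix $\varepsilon\in(0,1/2)$, and put $K=\sqrt N$ and $\Psi(y)=W(\eta+\ii y)\e^{-Ky^2}$. By (\ref{ap2}) and (\ref{ap3}), $|W(s)|\le C_\varepsilon\omega(1+|s|)$ for $-1+\varepsilon\le\real s\le2$. Moving the contour to $\imag y=\pm(1-\varepsilon)$, we obtain
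$$
\Big|\int_\Rset\Psi(y)\e^{-\ii\xi y}\dd y\Big|\le C_\varepsilon\,\e^{N+K-(1-\varepsilon)|\xi|},\qquad\xi\in\Rset .
$$
Let $L=N/(1-2\varepsilon)$. The sum of the right-hand side over the nonzero multiples $\xi$ of $L$ tends to $0$. So the Poisson summation formula, with $y_j=2\pi j/L$, gives
$$
\int_\Rset w(\eta+\ii y)\e^{-Ky^2}\dd y=\frac{2\pi}L\sum_{j\in\mathbb Z}w(\eta+\ii y_j)\e^{-Ky_j^2}+o(1).
$$
On the line $\real s=\eta$ we have $|\hat f_\omega|\le CN$, so $w\le C\ln N$ by (\ref{wup}). The terms with $j\ne0$ therefore contribute at most $CK^{-1/2}\ln N=o(1)$. By (\ref{dip}), the term $j=0$ is at most $-\pi\kappa(1-2\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{mass}
\limsup_{\omega\to\infty}\int_\Rset w(\eta+\ii y)\e^{-Ky^2}\dd y\le-\pi\kappa .
\end{equation}

Now fix $\sigma>0$. As $w$ is bounded above in $\real s\ge\eta$,
$$
\pi\sigma\,w(\eta+\sigma)\le\int_\Rset\frac{\sigma^2}{\sigma^2+y^2}\,w(\eta+\ii y)\dd y .
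$$
If $K\ge\sigma^{-2}$, the weight in this integral is $\e^{-Ky^2}+q(y)$ with $0\le q(y)\le\sigma^2/(\sigma^2+y^2)$. By (\ref{wup}) and the Cauchy--Schwarz inequality, the contribution of $q$ is at most $C(\sigma+\sqrt\sigma)$. Letting $\omega\to\infty$ and using (\ref{mass}), we obtain
$$
\sigma\ln|G(\sigma)|+n\sigma\ln\frac\sigma{\sigma+2}\le-\kappa+C(\sigma+\sqrt\sigma).
$$
It remains to let $\sigma\downarrow0$ and to apply Lemma~\ref{lem:trace}.
\end{proof}

\section{Exact null controllability and the least gain}\label{null}
We need a normal form in which the functions of Lemma~\ref{lem:scalar} can be assigned. Its derivation follows a known approach to delay systems, through B\'ezout identities and corona conditions \cite{Yamamoto,CFMS} and finite spectrum assignment \cite{MO,Colonius}. Let $\Lambda$ be the $m\times m$ matrix $\diag(\lambda^k,1,\dots,1)$.

\begin{proposition}\label{prop:normal}
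The following statements are equivalent.
\begin{enumerate}
\item[(a)] System (\ref{sys}) is exactly null controllable.
\item[(b)] There are $c,C>0$ such that
\begin{equation}\label{hautus}
|v^*R(\lambda)|\ge c(1+|\lambda|)\e^{-C\lambda_-}|v|,\qquad\lambda\in\Cset,\ v\in\Cset^k .
\end{equation}
\item[(c)] The matrix $E=A_{-1}+BF_{-1}$ is nilpotent for some $F_{-1}$. For every such $F_{-1}$, with $U=I-\e^{-\lambda}E$, there is an entire $m\times n$ matrix $Y$ such that
\begin{equation}\label{normal}
\det\binom RY=1,\qquad\Lambda Y=B^*U+Z,\quad Z\in\R_0 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
If $k=0$, all three statements hold, with $Y=U$. Let $k\ge1$. Since $\Delta(\lambda)/\lambda\to I$ as $\real\lambda\to+\infty$, estimate (\ref{hautus}) always holds in some half-plane $\real\lambda\ge x_0$.

\smallskip
(a)$\Rightarrow$(b). By linearity we may use complex data. By the open mapping theorem, an initial function $\varphi$ can be steered to zero with $\|z\|_{H^1(-1,T)}\le C\|\varphi\|_{H^1}$. Given $y\in L_2(-1,0;\Cset^k)$, solve (\ref{sys}) on $[-1,0]$ with zero past and with $\binom y0$ in place of $Bu$. This is a Volterra equation, and its solution $\varphi$ satisfies $\|\varphi\|_{H^1}\le C\|y\|$.

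Steer $\varphi$ to zero, extend the trajectory by zero, and shift the time by $1$. We obtain $z\in H^1(\Rset)$, supported in $[0,T+1]$, such that
$$
R(\lambda)\hat z(\lambda)=\hat y(\lambda),\qquad(1+|\lambda|)|\hat z(\lambda)|\le C\e^{(T+1)\lambda_-}\|y\|,
$$
where $y$ is now an arbitrary element of $L_2(0,1;\Cset^k)$. For $|v|=1$ and $\real\lambda\le x_0$, take $y(t)=v\e^{\ii t\imag\lambda}$. Then $|v^*\hat y(\lambda)|\ge c$, which gives (\ref{hautus}).

\smallskip
(b)$\Rightarrow$(c). For $\mu\ne0$, put $\lambda=\ln\mu+2\pi\ii j$ in (\ref{hautus}), divide by $|\lambda|$ and let $j\to\infty$. By the Riemann--Lebesgue lemma, the first $k$ rows of $\mu I-A_{-1}$ are independent. So all nonzero eigenvalues of $A_{-1}$ are controllable, and $E$ can be made nilpotent.

For any such $E$ we have $\det U=1$ and $U^{-1}\in\M$. The matrix $P=RU^{-1}/\lambda$ differs from $(I_k\ \ 0)$ by an element of $\R_0$. By (\ref{hautus}) and the Cauchy--Binet formula, the row of its $k\times k$ minors satisfies the conditions of Lemma~\ref{lem:corona}. By Cramer's rule, $P$ is then right invertible over $\R$. Lemma~\ref{lem:complete} gives a matrix $S\in\R$ with first rows $P$ and $\det S=1$. Replacing $S$ by $S(\infty)^{-1}S$, which does not change the first $k$ rows, we get $S(\infty)=I$.

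We now correct $S$ at the origin. The matrix $\lambda P$ is holomorphic and of rank $k$ at $0$. So there is a holomorphic germ $J$ at $0$, with real coefficients, such that $\det\binom{\lambda P}J=1$. Put $S_0=\binom P{\Lambda J}$. Then $S_0S^{-1}$ has determinant $1$ and first rows $(I_k\ \ 0)$. By Gaussian elimination over the field of real meromorphic germs, it is a finite product of matrices $I+a\,e_ie_j^*$ with $i>k$, $j\ne i$.

Replace each germ $a$ by an element of $\R_0$ with the same Laurent expansion up to a sufficiently high order. The resulting product $V$ satisfies
$$
\det V=1,\qquad V(\infty)=I,\qquad VS-S_0=O(\lambda^k)\quad(\lambda\to0).
$$
Hence $VS=\binom P{\Lambda Y_0}$ with $Y_0$ entire, and $Y=Y_0U$ satisfies (\ref{normal}).

\smallskip
(c)$\Rightarrow$(a). Let $X$ consist of the first $k$ columns of $\binom RY^{-1}$. It is entire and $RX=I$. Moreover $\lambda X\in\M$, because $\lambda X$ consists of the first $k$ columns of the inverse of $\binom{R/\lambda}{\Lambda Y}$, a matrix over $\M$ with determinant $1$.

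Extend the initial function to $z_1\in H^1(-1,\infty)$ vanishing on $[1,\infty)$. Substituting $z_1$ in the first $k$ equations of (\ref{sys}) leaves a residual $y\in L_2(0,2)$, the left side minus the right side. The functions $X\hat y$ and $\lambda X\hat y$ are entire elements of $\R_0$, of type at most some $\tau$ which does not depend on the initial function. So $-X\hat y=\hat z_2$, where $z_2\in H^1(\Rset)$ is supported in $[0,\tau]$. The function $z_1+z_2$ satisfies the first $k$ equations and vanishes for $t\ge\max(1,\tau)$. The last $m$ equations define the required control $u\in L_2$.
\end{proof}

We come to the main result of the paper.

\begin{theorem}\label{th:main}
The following statements are equivalent.
\begin{enumerate}
\item System (\ref{sys}) is exactly null controllable in the sense of Definition~\ref{def:null}.
\item For all sufficiently large $h$, $g_h(\omega)=O(\sqrt\omega)$ as $\omega\to\infty$.
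\item For some $h$, $g_h(\omega)=O(\omega/\ln\omega)$ as $\omega\to\infty$.
\end{enumerate}
If they hold and $(I-BB^*)A_{-1}$ is nilpotent, then for all sufficiently large $h$
$$
\lim_{\omega\to\infty}\frac{g_h(\omega)^2}\omega=2n-m .
$$
\end{theorem}
\begin{proof}
1$\Rightarrow$2. Take $F_{-1},E,U,Y,Z$ as in Proposition~\ref{prop:normal}. Let $\Lambda Y$ have type at most $h_0$, and let $h\ge1$, $h>h_0$. Put $p_1=k+1$ and $p_2=\dots=p_m=1$, so that
$$
\sum_i(2p_i-1)=2n-m .
$$
Choose $\kappa_i>2p_i-1$, and let $d_i,r_i$ be given by Lemma~\ref{lem:scalar} with $\tau=h-h_0$. Put $\Gamma=\diag(r_i)$ and
$$
Q=\diag(d_i)\,Y=\lambda(I+\Gamma)\Lambda Y,\qquad\Phi=B^*\Delta-\lambda\e^{-\lambda}F_{-1}-Q .
$$
The matrix $\Phi$ is entire, and
$$
\Phi/\lambda=-B^*(\hat A_2+\hat A_3/\lambda)-Z-\Gamma(B^*U+Z)
$$
belongs to $\R_0$ and has type at most $h$. Define $F_2,F_3$ by (\ref{recover}). Then $\Delta_F=\binom RQ$ and $D_F=d_1\cdots d_m$, so the feedback has rate $\omega$.

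By (\ref{scalar}), both $\max_{|\lambda|\le1}|\Phi|$ and $\|\Gamma Z\|_*$ are $o(\sqrt\omega)$. Therefore
$$
\|F\|\le\|\Gamma B^*U\|_*+o(\sqrt\omega)\le(1+|B^*E|)\Big(\omega\sum_i\kappa_i\Big)^{1/2}+o(\sqrt\omega).
$$
Letting $\kappa_i\downarrow2p_i-1$, we obtain
\begin{equation}\label{upper}
\limsup_{\omega\to\infty}\frac{g_h(\omega)^2}\omega\le(1+|B^*E|)^2(2n-m).
\end{equation}

The implication 2$\Rightarrow$3 is obvious.

3$\Rightarrow$1. Let $x$ be large, and let $\omega$ be the large solution of $\omega/\ln\omega=x$. There is a feedback of rate $\omega$ with $\|F\|\le Cx$. Lemma~\ref{lem:apriori} applies with $M=C^2\omega/N^2$, and $MN=C^2x$. For $|\real\lambda|\le x$, estimate (\ref{ap3}) gives
$$
|D_F(\lambda)|\ge\e^{-Cx}(1+|\lambda|)^n,
$$
while $|\Delta_F(\lambda)|\le\e^{Cx}(1+|\lambda|)$ directly from the definition. So the least singular value of $\Delta_F(\lambda)$ is at least $\e^{-Cx}(1+|\lambda|)$ in this strip. Since $R$ consists of rows of $\Delta_F$,
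$$
|v^*R(\lambda)|\ge\e^{-Cx}(1+|\lambda|)|v|,\qquad|\real\lambda|\le x,
$$
for all large $x$, with $C$ independent of $x$. Together with the estimate in $\real\lambda\ge x_0$, this is (\ref{hautus}), and Proposition~\ref{prop:normal} applies.

Finally, suppose that $(I-BB^*)A_{-1}$ is nilpotent. We can take $F_{-1}=-B^*A_{-1}$, and then $B^*E=0$. The last assertion follows from (\ref{upper}) and Theorem~\ref{th:lower}.
\end{proof}

\section{Exactly controllable systems with one input}\label{single}
In this section $m=1$, $B=b$ is a unit vector, and $h=1$, so the feedback laws are those of \cite{RSB}. We assume that
\begin{equation}\label{exact}
\rank\begin{pmatrix}\Delta(\lambda)&b\end{pmatrix}=\rank\begin{pmatrix}\mu I-A_{-1}&b\end{pmatrix}=n\qquad\text{for all }\lambda,\mu\in\Cset .
\end{equation}
By \cite{RS}, this is the criterion of exact controllability. There is a unique row $F^0_{-1}$ for which $E=A_{-1}+bF^0_{-1}$ is nilpotent, and the vectors $b,Eb,\dots,E^{n-1}b$ form a basis. Define the row $\ell$ by
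$$
\ell b=1,\qquad\ell E^jb=0\quad(1\le j\le n-1).
$$

\begin{theorem}\label{th:single}
Under assumption (\ref{exact}), with $\kappa=2n-1$,
$$
\lim_{\omega\to\infty}\frac{g_1(\omega)^2}\omega=\kappa|\ell|^2 .
$$
For any family of feedbacks of memory $1$ and rate $\omega$ with $\|F\|\sim g_1(\omega)$,
$$
\frac1\omega F_2\Big(-\frac t\omega\Big)\longrightarrow\sqrt{\frac\kappa t}\;J_1\big(2\sqrt{\kappa t}\big)\,\ell\qquad\text{in }L_2(0,\infty),
$$
where $J_1$ is the Bessel function of order one.
\end{theorem}
Note that neither the constant nor the profile depends on $A_2$ and $A_3$.

\begin{proof}
Put $\Delta_0=\Delta-\lambda\e^{-\lambda}bF^0_{-1}$ and
$$
q=\adj(\Delta_0/\lambda)\,b=\sum_{j=0}^{n-1}\e^{-j\lambda}E^jb+q_0 .
$$
Here $q_0\in\R_0$, and both its type and the order of its pole are at most $n-1$. For every feedback,
\begin{equation}\label{affine}
D_F/\lambda^n=\det(\Delta_0/\lambda)-\big(\e^{-\lambda}(F_{-1}-F_{-1}^0)+\hat F_2+\hat F_3/\lambda\big)q .
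\end{equation}
Let $\mathcal H\simeq L_2(0,n)\times\Rset^n$ be the space of functions $\hat\phi+\sum_{j=1}^nc_j\lambda^{-j}$ with $\phi\in L_2(0,n)$. It contains $\det(\Delta_0/\lambda)-1$. Its norm is equivalent to the $L_2(0,n+1)$-norm of the inverse Laplace transform. The maps $F_2\mapsto\hat F_2q_0$ and $F_3\mapsto\hat F_3q/\lambda$ are convolutions with locally square integrable functions, so they are compact from $L_2$ to $\mathcal H$.

\smallskip
\emph{Step 1: assignment of $D_F$.} For $F_2\in L_2(-1,0;\Rset^{1\times n})$ and a constant kernel $F_3$, put
$$
\mathcal T(F_2,F_3)=(\hat F_2+\hat F_3/\lambda)q\in\mathcal H .
$$
Up to a compact operator, $\mathcal T$ sends $(F_2,F_3)$ to $\hat\phi$, where $\phi(j+t)=F_2(-t)E^jb$ for $0<t<1$ and $0\le j<n$. The kernel and the cokernel of this last map have dimension $n$. Hence $\mathcal T$ is a Fredholm operator of index $0$.

Suppose that $\mathcal T(F_2,F_3)=0$, and let $\Phi=\lambda\hat F_2+\hat F_3$. Then $\det\binom R\Phi=0$. If $n=1$, this means $\Phi=0$. If $n>1$, then $\Phi=vR$ for an entire row $v$, because $R$ has full rank everywhere. By the Riemann--Lebesgue lemma, the transform of an $L_2$ kernel on $[-1,0]$ is $o(\e^{\lambda_-})$ as $|\lambda|\to\infty$. By (\ref{exact}), the first $n-1$ rows of $\alpha I-\beta A_{-1}$ are independent on the compact set $\max(|\alpha|,|\beta|)=1$. So for large $|\lambda|$ the least singular value of $R(\lambda)$ is at least $c|\lambda|\e^{\lambda_-}$, whereas $\Phi=o(|\lambda|\e^{\lambda_-})$. Liouville's theorem gives $v=0$, and again $\Phi=0$.

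Thus $F_3=\Phi(0)=0$ and $F_2=0$. The operator $\mathcal T$ is therefore boundedly invertible.

\smallskip
\emph{Step 2: the upper bound.} Let $\kappa'>\kappa$, and take $d,r$ from Lemma~\ref{lem:scalar} with the parameters $n$, $\kappa'$ and $\tau=1$. Write $r=\hat\phi_\omega+\sum_{j=1}^nc_j\lambda^{-j}$ with $\phi_\omega\in L_2(0,1)$. By (\ref{scalar}), Cauchy's estimates and the maximum principle,
$$
c_j=o(\sqrt\omega),\qquad\sup_{\xi\in\Rset}|\hat\phi_\omega(\ii\xi)|=o(\sqrt\omega),\qquad\|\phi_\omega\|^2\sim\kappa'\omega .
$$
In particular, $\phi_\omega/\sqrt\omega\to0$ weakly. By compactness, $\mathcal T(\phi_\omega(-\cdot)\ell,0)=r+o(\sqrt\omega)$ in $\mathcal H$. Now take
$$
F_{-1}=F^0_{-1},\qquad(F_2,F_3)=\mathcal T^{-1}\big(\det(\Delta_0/\lambda)-1-r\big).
$$
By (\ref{affine}), $D_F=d$. Moreover $(F_2,F_3)=-(\phi_\omega(-\cdot)\ell,0)+o(\sqrt\omega)$. Letting $\kappa'\downarrow\kappa$, we get $\limsup g_1(\omega)^2/\omega\le\kappa|\ell|^2$.

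\smallskip
\emph{Step 3: the lower bound.} Consider a sequence of feedbacks as in Theorem~\ref{th:lower}, with $h=1$ and weak limit $f$. We claim that $fE^jb=0$ for $1\le j\le n-1$. Let $a_\omega$ be the distribution on $[0,\infty)$ whose Laplace transform is $D_F/\lambda^n$. By (\ref{affine}), on the open interval $(j,j+1)$,
$$
a_\omega(t)=-F_2(j-t)E^jb+\sqrt\omega\,\gamma_\omega(t),
$$
where $\gamma_\omega$ stays in a compact subset of $L_2(j,j+1)$. Let $\chi\in C_c^\infty(0,\infty)$. The functions $\sqrt\omega\,\chi^{(n)}(\omega(t-j))$ tend weakly to $0$ in $L_2$. Hence
$$
\big\langle a_\omega,\chi^{(n)}(\omega(t-j))\big\rangle\longrightarrow-\int_0^\infty f(t)E^jb\;\chi^{(n)}(t)\dd t .
$$
On the other hand, $a_\omega^{(n)}$ has compact support and Laplace transform $D_F$. So the left-hand side is equal to
$$
\frac{(-1)^n}{2\pi\ii}\int_{\real s=-1/N}\omega^{-n}D_F(\omega s)\,\e^{j\omega s}\,\hat\chi(-s)\dd s .
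$$
By (\ref{ap3}), this is $O(\omega^C\e^{-\omega/N})$, which tends to $0$. Thus $fE^jb$ is a polynomial on $(0,\infty)$. As it belongs to $L_2$, it vanishes.

It follows that $f=(fb)\ell$. By Theorem~\ref{th:lower}, $\|f\|^2=|\ell|^2\|fb\|^2\ge\kappa|\ell|^2$. Together with Step 2, this gives the value of the limit.

\smallskip
\emph{Step 4: the profile.} If $\|F\|^2/\omega\to\kappa|\ell|^2$, every weak limit point $f$ of $f_\omega$ satisfies $f=(fb)\ell$ and $\|fb\|^2=\kappa$. By Theorem~\ref{th:lower}, $\hat fb=1-\e^{-\kappa/s}$. Inverting term by term, we find
$$
f(t)b=\sum_{j\ge0}\frac{(-1)^j\kappa^{j+1}t^j}{j!\,(j+1)!}=\sqrt{\frac\kappa t}\;J_1\big(2\sqrt{\kappa t}\big).
$$
So the limit point is unique. Since $\limsup\|f_\omega\|\le\|f\|$, the convergence is strong.
\end{proof}

\section{Examples}\label{examples}
The first example compares feedback with and without memory. The second shows how the neutral term affects the constant. The third is completely stabilizable but does not obey the square root law. A term $A_0z(t)$ is included in (\ref{sys}) by taking $A_2(\theta)=(\theta+1)A_0$ and $A_3(\theta)=A_0$.

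\subsection*{Example 1.}
Let $\dot z=A_0z+Bu$, with a controllable pair $(A_0,B)$. If $u=Kz$ has rate $\omega$, then
$$
\omega^n\le|\det(A_0+BK)|\le C(1+|K|)^m .
$$
So $|K|\ge c\,\omega^{n/m}$ for large $\omega$. The same bound holds for the gain of any representation of this law in the form (\ref{fb}), because $K=\hat F_3(0)$.

In the proof of Proposition~\ref{prop:normal}, take $E=0$. Then $P$ is a polynomial matrix in $1/\lambda$, of full rank for every value of this variable. Hence $S$ may be chosen polynomial in $1/\lambda$. The finitely many factors of $V$ may be chosen of arbitrarily small type, so we can take $h_0<1$. By (\ref{upper}) and Theorem~\ref{th:lower},
$$
g_1(\omega)\sim\sqrt{(2n-m)\,\omega}.
$$

\subsection*{Example 2.}
For $a\in\Rset$, consider
$$
\dot z_1(t)=a\dot z_1(t-1)+\dot z_2(t-1)+z_2(t),\qquad\dot z_2(t)=u(t).
$$
The case $a=0$ is Example 3 of \cite{RSB}. The row
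$$
R(\lambda)=\big(\lambda(1-a\e^{-\lambda}),\ -\lambda\e^{-\lambda}-1\big)
$$
has a zero only if $a=\e^{-a}$. For all other $a$, condition (\ref{exact}) holds, and
$$
E=\begin{pmatrix}a&1\\-a^2&-a\end{pmatrix},\qquad\ell=(a,1),\qquad g_1(\omega)\sim\sqrt{3(1+a^2)\,\omega}.
$$

\subsection*{Example 3.}
Consider
$$
\dot z_1(t)=\int_0^1a(s)\dot z_1(t-s)\dd s+z_2(t),\qquad\dot z_2(t)=u(t),
$$
where $a(s)=\sum_{j\ge1}2^{1-j}\cos(y_js)$ on $(0,1)$. Here $A_{-1}=0$ and $R=(\lambda(1-\hat a),\,-1)$. So (\ref{ranks}) holds for any real frequencies $y_j$.

With $\chi(\lambda)=(1-\e^{-\lambda})/\lambda$ we have
$$
\hat a(\lambda)=\sum_j2^{-j}\big(\chi(\lambda-\ii y_j)+\chi(\lambda+\ii y_j)\big).
$$
Let $x_j>0$ be the solution of $\chi(-x_j)=2^j$. Choose a circle of radius at most $1$ around $-x_j$ on which $|1-2^{-j}\chi|\ge c_j>0$. In every vertical strip, $\chi$ tends to $0$ at infinity. We can therefore choose $y_j\ge1+\e^{j(x_j+1)}$ successively, so large that for each $j$ the terms of $\hat a$ other than $2^{-j}\chi(\lambda-\ii y_j)$ have a sum of modulus less than $c_j$ on the $j$-th circle shifted by $\ii y_j$.

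By Rouch\'e's theorem, $1-\hat a$ has a zero $\lambda_j$ inside this shifted circle. Then
$$
|R(\lambda_j)|=1,\qquad(\lambda_j)_-\le x_j+1,\qquad|\lambda_j|\ge\e^{j(x_j+1)},
$$
and (\ref{hautus}) fails. Thus the system is completely stabilizable but not exactly null controllable. Its least gain is finite for every $\omega$, and by Theorem~\ref{th:main}
$$
\limsup_{\omega\to\infty}\frac{g_h(\omega)\ln\omega}{\omega}=\infty\qquad\text{for every }h.
$$

\section{Conclusion}
With a fixed memory, the decay rate $\omega$ requires a gain of at least $(1-o(1))\sqrt{(2n-m)\omega}$. The order $\sqrt\omega$ is attained, for some fixed memory, exactly by the systems which are null controllable from $H^1$. The exact constant has been found in two cases: for such systems with $(I-BB^*)A_{-1}$ nilpotent and a long enough memory, and for exactly controllable systems with one input and $h=1$. We have not determined it in the remaining cases. We also leave open the shortest memory in Theorem~\ref{th:main} and the optimality of the threshold $\omega/\ln\omega$. Our estimates concern the gain alone, and do not address the overshoot or the robustness of the closed loop.

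\end{document}
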